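\documentclass[11pt,oneside]{amsart}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tunif}{t_{\mathrm{unif}}}
\newcommand{\tI}{t_{\mathrm{I}}}
\newcommand{\tb}{t_{\mathrm{blk}}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
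\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{Knowing when to stop a random walk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{graph inference, self-stopping algorithms, intersections of random walks}

\begin{abstract}
An algorithm watches random walks on an unknown graph and must decide by itself when to stop and announce the size of the graph. In general this is known to require linear time. We show that on every vertex-transitive graph, directed or not, the number of vertices $n$ can be estimated with no prior information in expected time $O\big(d+\tI\log\log(\tI^2/n)\big)$, where $d$ is the degree and $\tI$ is the intersection time of two walks. The result extends to transitive Markov chains, where each term is necessary, including the iterated logarithm. For an arbitrary undirected graph, it suffices to know an upper bound $\tau$ on a mixing time modulo symmetries, and this bound enters the cost only additively: a single trajectory of expected length $O(\tau+\sigma\log\log\sigma)$ yields the number of edges and a certified upper bound on the true mixing time. Here $\sigma^2=\sum_{j\geq2}(1-\lambda_j)^{-2}$. The proofs rest on the fact that, beyond time $\tau$, a walk cannot stop spreading until it fills the graph.
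\end{abstract}

\maketitle

\section{Introduction}

Can a random walk tell that it has seen enough of a graph? Ben-Hamou, Oliveira and Peres \cite{BOP} showed that the size of a graph can be estimated from the intersections of walks that visit a tiny fraction of it. However, the required length of the walks depends on the unknown graph. They also proved that a \emph{self-stopping} algorithm, which has to choose this length by itself, needs linear time, even when the mixing time is promised to be polylogarithmic. The explored region might be attached by a few edges to a much larger one.

The self-stopping algorithms of \cite{BOP} are therefore given one global parameter, and compute another. From an upper bound $\tau$ on the relaxation time, they estimate the number of edges $m$ in $O(\tau^{3/4}\sqrt m\log\log m)$ steps. From $m$, they estimate a mixing time. Our aim is \emph{to find out when a walk can stop without being told either, and what it pays for having to decide.}

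\subsection{What we do}

Precise definitions are in Section~\ref{sec:def}, and Section~\ref{sec:int} collects moment estimates. Let $\tI$ be the expected time until the paths of two independent walks intersect, for the worst starting points.

Our first main result, Theorem~\ref{thm:trans} in Section~\ref{sec:trans}, gives a self-stopping algorithm which needs no prior information and estimates the number of vertices $n$ of any vertex-transitive graph of degree $d$ in expected time
\begin{equation}\label{eq:main}
O\Big(d+\tI\log\log\frac{\tI^2}{n}\Big)\, .
\end{equation}
The graph may be directed; extensions to directed graphs were asked for in \cite{BOP}. The bound is $O(\sqrt n)$ for bounded-degree transitive expanders, for hypercubes, and for tori of fixed dimension at least five. For the three-dimensional torus it is $O(n^{2/3}\log\log n)$, whereas the algorithm of \cite{BOP} takes at least order $n$ steps even when given the exact relaxation time. On undirected transitive graphs we also estimate the uniform mixing time at nearly the same cost, again with no prior information.

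The stopping rule is simple. If $I_t$ is the number of intersections of two walks of length $t$, then $t^2/I_t$ estimates the volume over which the walks have spread. Roughly speaking, we stop when this estimate stops growing. Section~\ref{sec:plateau} shows that transitivity rules out a false plateau. In the undirected case, one form of this statement is
\begin{equation}\label{eq:intro-decay}
P^{2Lt}(x,x)\leq \frac1n+\frac{108}{\sqrt L}\,P^{2t}(x,x)\qquad\text{for all } t\geq 2d,\ L\geq1\, .
\end{equation}
Thus, between \emph{any} two time scales beyond the degree, the return probability decays at least as fast as on a line, until it reaches order $1/n$.

Section~\ref{sec:general} treats arbitrary undirected graphs. We introduce the \emph{block time} $\tb$, which plays the role of a mixing time modulo automorphisms. It is always $O(\tmix)$. It is at most $2d$ on vertex-transitive graphs, and at most $8b^2$ if every edge has at least $m/b$ images under automorphisms. Our second main result, Theorem~\ref{thm:general}, is a self-stopping algorithm which is given any $\tau\geq\tb$ and observes a single trajectory. It returns an estimate of $m$ and an upper bound on $\tmix$, in expected time
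\[
O(\tau+\sigma\log\log\sigma)\, ,\qquad\text{where}\quad \sigma^2=\sum_{j\geq2}(1-\lambda_j)^{-2}\, .
\]
One has $\sigma\lesssim \big(\trel^{3/4}\sqrt{m/d}\big)\wedge\big(\trel^{5/6}\sqrt n\big)$, with $d$ the minimum degree. So, up to the iterated logarithm, the rates obtained in \cite{BOP} without self-stopping are attained with self-stopping, and the prior bound is added to the cost instead of multiplying it. For example, on a bounded-degree expander, the crude promise $\tmix\leq\sqrt n$ leads to time $n^{1/2+o(1)}$ instead of $n^{7/8+o(1)}$.

Section~\ref{sec:lower} contains lower bounds. The additive terms $\tau$ and $d$ cannot be removed. The term $\tI$ is needed throughout its range $\sqrt n\lesssim\tI\lesssim n^2$. The iterated logarithm is needed as well, already for symmetric walks on cyclic groups.

\subsection{Background}

Collision estimators for the size of a graph were studied by Katzir et al.\ \cite{KLSC} and by Kanade, Mallmann-Trenn and Verdugo \cite{KMV}. They require stationary samples or a bound on the mixing time. Benjamini and Morris \cite{BM} gave a sublinear self-stopping sampler for regular graphs, which takes $n$ as input. Methods based on return times \cite{BKLRT} or on empirical transition counts \cite{HKS} need at least order $n$ steps. We know of no earlier sublinear algorithm that stops correctly on all transitive graphs without a global parameter as input.

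Peres, Sauerwald, Sousi and Stauffer \cite{PSSS} proved that $\tI\asymp\sigma$ for transitive reversible chains, and that $\tmix\lesssim\tI$ for reversible chains. We remove reversibility from the first statement, and adapt their proof of the second in Section~\ref{sec:general}. Lemmas~\ref{lem:second} and~\ref{lem:hit} are versions of estimates from \cite{PSSS,LPS}, and we include their proofs.

Inequality \eqref{eq:intro-decay} is an analogue of Kesten's concentration inequality on the line \cite{Kesten}. The closest results for groups and graphs that we know of are the following. Tao \cite{Tao} described, with ineffective constants, the symmetric measures whose convolution powers spread polynomially. Mimura \cite{Mimura} showed that a gap between multi-way isoperimetric constants of a transitive graph forces a system of imprimitivity. Hua and Yadin \cite{HY} proved universal eigenvalue inequalities on groups. Our proof applies the method of atoms of Mader, Watkins and Hamidoune \cite{Mader,Watkins,Ham} to the transition kernel at a given time scale, rather than to the graph. It then passes from isoperimetry to decay in the standard way, as in \cite{GMT}.

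\medskip

Two questions remain open. Our lower bound with the iterated logarithm uses weighted edges, and we do not know whether this factor is needed on graphs of bounded degree. We also do not know whether $\sigma$ can be replaced by $\tI$ without transitivity.

\section{Notation and definitions}\label{sec:def}

Let $P$ be an irreducible transition matrix on a set $V$ of size $n\geq2$, with stationary law $\pi$. All chains are lazy: $P(y,y)\geq1/2$. Each state has a weight $w(y)=W\pi(y)$, and the total weight $W$ is unknown. For the lazy walk on an undirected graph, $w=\deg$ and $W=2m$.

An automorphism is a bijection $g$ of $V$ with $P(gy,gz)=P(y,z)$ for all $y,z$. A set, function or kernel is \emph{invariant} if all automorphisms preserve it. The chain is \emph{transitive} if the automorphisms act transitively. In that case $\pi$ is uniform, and we take $w=1$ and $W=n$.

We write $\tmix$ for the total variation mixing time with threshold $1/4$, and $\tunif$ for the first $t$ with $\max_{y,z}|P^t(y,z)/\pi(z)-1|\leq1/4$. For independent walks $X$ and $Y$,
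\[
\tI=\max_{y,z}\EE_{y,z}\inf\big\{t:\{X_0,\dots,X_t\}\cap\{Y_0,\dots,Y_t\}\neq\emptyset\big\}\, .
\]
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute unless a subscript says otherwise. In upper bounds, $\log\log u$ stands for $\log\log(u+16)$. Time scales are positive integers.

\subsection*{Self-stopping algorithms}

We use the model of \cite{BOP}. A walk starts at a fixed state $x$. The algorithm sees only its \emph{profile}, that is, which of the visited states coincide, and their weights (on a graph, their degrees). Based on the profile and on private randomness, it asks for another step, restarts the walk at $x$, or stops with an answer. Its running time $N$ is the number of steps.

\subsection*{Arms}

Norms and inner products of functions are those of $L^2(\pi)$, and $\hs{\cdot}$ is the Hilbert--Schmidt norm on this space. Let $\Lambda=I-P$ and $\Pi f=\pi(f)$. Let $Z$ be the inverse of $\Lambda$ on functions of mean zero, extended by $0$ on constants, and set
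\[
\sigma=\hs{Z}\, .
\]
By laziness $\|\Lambda\|\leq1$, so $\sigma\geq1$. If $P$ is reversible, with eigenvalues $1=\lambda_1>\lambda_2\geq\dots\geq\lambda_n\geq0$, then $\sigma^2=\sum_{j\geq2}(1-\lambda_j)^{-2}$, and $\trel=\lceil(1-\lambda_2)^{-1}\rceil$.

An \emph{arm} at scale $t$ is a walk run for an independent number $\zeta$ of steps, where $\zeta$ is geometric on $\{0,1,\dots\}$ with mean $t$. Its endpoint is governed by the kernel
\[
R_t=(I+t\Lambda)^{-1}\, ,\qquad\text{and we put}\quad r(t)=\hs{R_t}^2=1+\hs{R_t-\Pi}^2\, .
\]
If $h=R_tf$, then $\ip fh=\|h\|^2+t\ip{\Lambda h}{h}$. Hence
\begin{equation}\label{eq:firm}
\|R_tf\|^2\leq\ip f{R_tf}\, ,
\end{equation}
which implies $\|I-R_t\|\leq1$. The identity $t(R_t-\Pi)=Z(I-R_t)=Z-Z(R_t-\Pi)$ now gives $t\hs{R_t-\Pi}\leq\sigma\leq(t+\sigma)\hs{R_t-\Pi}$. Therefore
\begin{equation}\label{eq:rsigma}
r(t)\leq1+\frac{\sigma^2}{t^2}\, ,\qquad\text{and}\qquad r(t)\leq\frac54\ \Longrightarrow\ \sigma\leq t\, .
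\end{equation}
By Cauchy--Schwarz, for every $k\geq1$,
\begin{equation}\label{eq:tv}
\sum_y\pi(y)\,\|R_t^k(y,\cdot)-\pi\|_{\mathrm{TV}}\leq\frac12\hs{R_t^k-\Pi}\leq\frac{\sigma}{2t}\, .
\end{equation}
For a transitive chain, the distance in \eqref{eq:tv} does not depend on $y$.

\subsection*{The block time}

A set $B\subset V$ is a \emph{block} if every automorphism $g$ satisfies $gB=B$ or $gB\cap B=\emptyset$. Singletons and invariant sets are blocks. With $T_A$ the hitting time of $A$, define
\[
\tb=\max\big\{\EE_yT_{B^c}:\ B\text{ a block},\ \pi(B)\leq1/2,\ y\in B\big\}\, .
\]
We will use the following theorem of Peres and Sousi \cite{PS} and Oliveira \cite{Oli}, extended to the threshold $1/2$ in \cite{GKOP}: for lazy reversible chains,
\begin{equation}\label{eq:hit}
\tmix\asymp\max\big\{\EE_yT_A:\ y\in V,\ \pi(A)\geq1/2\big\}\, .
\end{equation}

\begin{lemma}\label{lem:tb}\leavevmode
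\begin{enumerate}
\item If $P$ is reversible, then $\tb\lesssim\tmix$. Moreover, for every invariant $\psi:V\to[0,1]$, both $P^t\psi$ and $R_t\psi$ are uniformly within $O(\tb/t)$ of $\pi(\psi)$.
\item If $P$ is transitive, then $\tb\leq2\tI$. On a strongly connected vertex-transitive directed graph of out-degree $d$, $\tb\leq2d$.
\item If every edge of a connected undirected graph has at least $m/b$ images under automorphisms, then $\tb\leq8b^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tb}]
(1) The first claim follows from \eqref{eq:hit}. The orbit of the current state is itself a lazy reversible chain, and unions of orbits are blocks. By \eqref{eq:hit}, this chain has mixing time $O(\tb)$. Its distance to stationarity at time $s$ is thus at most $2e^{-cs/\tb}$, which gives the second claim.

(2) The stabilizer of a nonempty block $B\neq V$ is transitive on $B$. So $p=P(y,B^c)$ does not depend on $y\in B$, and the exit time has mean $1/p$. Two walks started in disjoint images of $B$ cannot intersect until one of them exits, so $\tI\geq1/(2p)$. On a graph, $p>0$ implies $p\geq1/(2d)$.

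(3) Let $B\neq V$ be a nonempty block with $q$ images, so that $\pi(B)\leq1/q$. Every edge orbit of its stabilizer has at least $m/(bq)$ elements. Let $u(y)=\EE_yT_{B^c}$, and take a shortest path from a maximizer of $u$ to $B^c$, say with $l$ edges. The stabilizer preserves $u$ and the distance to $B^c$, so these edges lie in distinct orbits. These orbits consist of edges touching $B$, of which there are at most $2m/q$. Hence $l\leq2b$. Since $\Lambda u=1$ on $B$, Cauchy--Schwarz along the path gives
\[
\frac{\max u}{q}\geq\ip u{\Lambda u}=\frac1{4m}\sum_{\{y,z\}\in E}\big(u(y)-u(z)\big)^2\geq\frac1{4bq}\cdot\frac{(\max u)^2}{l}\, .
\]
Thus $\max u\leq8b^2$.
\end{proof}

\section{Moments of intersection counts}\label{sec:int}

For finite paths $\omega$ and $\omega'$, the weighted number of intersections is
\[
\cI(\omega,\omega')=\sum_{i,j}\frac{\ind\{\omega_i=\omega'_j\}}{w(\omega_i)}\, .
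\]

\begin{lemma}\label{lem:var}
Let $\omega$ and $\omega'$ be independent stationary walks with $a$ and $a'$ positions. Then $\cI(\omega,\omega')$ has mean $aa'/W$ and variance at most $16aa'\sigma^2/W^2$.
\end{lemma}

The next two lemmas concern transitive chains. Write $|\cdot|$ for the Euclidean norm of a vector or of the array of entries of a matrix. Since $\pi$ is uniform, $|A|=\hs A$. If $A$ is invariant, each row and each column of $A$ has squared norm $|A|^2/n$. Let $I_t$ be the number of intersections between the first $t$ positions of two independent walks, and let
\[
G_t=\sum_{i<t}P^i\, ,\qquad Q_t=\EE_{x,x}I_t=|G_t(x,\cdot)|^2\, .
\]
From $G_t=t\Pi+Z(I-P^t)$ we get
\begin{equation}\label{eq:Q}
1\leq Q_t\leq(t^2+4\sigma^2)/n\, .
\end{equation}

\begin{lemma}\label{lem:second}
Let $P$ be transitive.
\begin{enumerate}
\item We have $\EE_{x,x}I_t^2\leq4Q_t^2$. For two independent arms from $x$ at scale $t$, $\EE\cI=(t+1)^2r(t)/n$ and $\EE\cI^2\leq4(\EE\cI)^2$.
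\item Let $\ell(y)$ count the visits to $y$ during $[t,2t)$, and let $g=\EE_x\ell$. If $\bar\ell$ and $\bar\ell'$ are independent averages of $M$ independent copies of $\ell$, then $\bar\ell\cdot\bar\ell'$ has mean $|g|^2$ and second moment at most $\big(|g|^2+2|g|\sqrt{Q_t}/M\big)^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:hit}
If $P$ is transitive, then for two independent walks with any initial laws,
\[
\PP(I_t>0)\leq32\,\EE I_{2t}/Q_t\, .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Let $F=\sum_{i<a}\big(\ind_{\omega_i}/\pi(\omega_i)-1\big)$, and define $F'$ from $\omega'$ in the same way. These random functions are centered, and $W\cI-aa'=\ip F{F'}$. Since $\ip Ff=\sum_i(f(\omega_i)-\pi(f))$, the covariance operator of $F$ is
\[
C=\sum_{i<a}\Big(\sum_{s=0}^{a-1-i}(P^s-\Pi)+\sum_{s=1}^{i}(P^s-\Pi)^*\Big)\, .
\]
Each inner sum, or its adjoint, has the form $Z(P^u-P^v)$. Hence $\hs C\leq4a\sigma$, and $\EE\ip F{F'}^2=\operatorname{tr}(CC')\leq16aa'\sigma^2$.
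\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
Let $\ell$ count visits during any fixed interval of $t$ times, and let $g=\EE\ell$. By the Markov property at the earlier visit,
\[
\EE[\ell(y)\ell(z)]\leq g(y)G_t(y,z)+g(z)G_t(z,y)\, ,\qquad\text{so}\qquad|\EE\ell\ell^{\mathsf T}|\leq2|g|\sqrt{Q_t}\, .
\]
For an independent copy $\ell'$, we have $\EE(\ell\cdot\ell')^2=|\EE\ell\ell^{\mathsf T}|^2$. The interval $[0,t)$ gives the first claim. For arms, the same argument applies with $(t+1)R_t$ in place of $G_t$, because $\zeta$ is memoryless. For (2), use $\EE\bar\ell\bar\ell^{\mathsf T}=(1-\frac1M)gg^{\mathsf T}+\frac1M\EE\ell\ell^{\mathsf T}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hit}]
Call $i$ \emph{good} if $\sum_{s<t}G_t(X_i,X_{i+s})\geq Q_t/2$. Given $X_0,\dots,X_i$, this sum has the law of $\EE_{x,x}[I_t\mid X]$. By Lemma~\ref{lem:second} and the Paley--Zygmund inequality, $i$ is good with conditional probability at least $1/16$. Given $Y$, apply this at the first time that $X$ hits $\{Y_0,\dots,Y_{t-1}\}$. We find that, with probability at least $\PP(I_t>0)/16$, there are $i,j<t$ with $i$ good and $Y_j=X_i$. Now condition on $X$ and stop $Y$ at the first such $j$. By goodness, the conditional expected number of intersections in $[i,i+t)\times[j,j+t)$ is at least $Q_t/2$.
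\end{proof}

\section{No plateau before mixing}\label{sec:plateau}

The quantity $n/r(t)$ measures the volume over which an arm has spread. The next proposition says that it grows at least like $\sqrt t$ until it has order $n$. With Lemma~\ref{lem:tb}, it also gives \eqref{eq:intro-decay}.

\begin{proposition}\label{prop:plateau}
Let $P$ be transitive, let $t\geq\tb$, and let $L\geq1$ be an integer. Then
\begin{equation}\label{eq:plateau}
r(Lt)\leq1+\frac{216}{\sqrt L}\,r(t)\, .
\end{equation}
If $P$ is also reversible, then $P^{2Lt}(x,x)\leq1/n+108L^{-1/2}P^{2t}(x,x)$.
\end{proposition}

\begin{corollary}\label{cor:tI}
Every transitive chain satisfies $\tI\asymp\sigma$.
\end{corollary}

We first prove two lemmas, which will also be used for non-transitive chains. For a Markov kernel $K$ preserving $\pi$, write
\[
\partial S=\sum_{y\in S,\,z\notin S}\pi(y)K(y,z)=\frac12\sum_{y,z}\pi(y)K(y,z)\,|\ind_S(y)-\ind_S(z)|\, .
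\]

\begin{lemma}\label{lem:atoms}
Let $K$ be an invariant Markov kernel preserving $\pi$, with $\|Kf\|^2\leq\ip f{Kf}$ for all $f$. Let $0<\eta\leq1$ and $v>0$. Assume that $\partial S\geq\eta\pi(S)$ whenever $\pi(S)\leq1/2$ and either $S$ is a block or $\pi(S)\leq2v$. Then
\begin{equation}\label{eq:iso}
\partial S\geq\eta\min\{\pi(S),v\}\qquad\text{whenever }\pi(S)\leq1/2\, ,
\end{equation}
and, for all $f$ and all $k\geq0$,
\begin{equation}\label{eq:nash}
\var_\pi(K^kf)\leq\frac2{\eta\sqrt{k+1}}\max\Big\{\var_\pi f,\ \frac{4\pi(|f|)^2}v\Big\}\, .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:atoms}]
For \eqref{eq:iso}, it is enough to show that $\partial\geq\eta v$ on the family $\cF=\{S:v\leq\pi(S)\leq1-v\}$, which we may assume nonempty. Among the minimizers of $\partial$ on $\cF$, choose $S$ of least measure. Since $\partial S=\partial S^c$, we have $\pi(S)\leq1/2$. If $\pi(S)\leq2v$, the assumption applies. Otherwise, we claim that $S$ is a block, so that it applies again. Let $S'$ be an image of $S$. It is also a minimizer, and the cut function satisfies
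\[
\partial(S\cap S')+\partial(S\cup S')\leq\partial S+\partial S'\, ,\qquad
\partial(S\setminus S')+\partial(S'\setminus S)\leq\partial S+\partial S'\, .
\]
If $\pi(S\cap S')\geq v$, then $\pi(S\cup S')\leq1-v$, so both sets lie in $\cF$. The first inequality makes $S\cap S'$ a minimizer, which forces $S'=S$. If $\pi(S\cap S')<v$, then both differences lie in $\cF$. The second inequality makes $S\setminus S'$ a minimizer, which forces $S\cap S'=\emptyset$. This proves \eqref{eq:iso}.

Let $\cE(f)=\ip f{f-Kf}=\frac12\sum_{y,z}\pi(y)K(y,z)(f(y)-f(z))^2$. Suppose that $h\geq0$, and that $\partial S\geq\phi\pi(S)$ for all subsets $S$ of its support. By Cauchy--Schwarz,
\[
\phi\|h\|^2\leq\int_0^\infty\partial\{h^2>s\}\,ds=\frac12\sum_{y,z}\pi(y)K(y,z)\,|h(y)^2-h(z)^2|\leq\sqrt{2\cE(h)}\,\|h\|\, ,
\]
so $\cE(h)\geq\phi^2\|h\|^2/2$.

Now normalize $f$ so that $\pi(|f|)=1$. The following estimate uses only $\pi(|f|)\leq1$, and so it also applies to each $K^kf$. Let $u=\var_\pi f>0$, let $c$ be a median of $f$, and let $h_\pm=(\pm(f-c)-u/4)_+$. Since $\pi(|f-c|)\leq1$, each of $h_+$ and $h_-$ has support of measure at most $\min\{1/2,4/u\}$, and
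\[
\|h_+\|^2+\|h_-\|^2\geq\|f-c\|^2-\frac u2\,\pi(|f-c|)\geq\frac u2\, .
\]
By \eqref{eq:iso}, we may take $\phi=\eta\min\{1,vu/4\}$ for both functions. Therefore
\[
\var_\pi f-\var_\pi(Kf)\geq\cE(f)\geq\cE(h_+)+\cE(h_-)\geq\frac{\eta^2u}4\min\{1,vu/4\}^2\, .
\]
Put $y_k=\var_\pi(K^kf)/\max\{\var_\pi f,4/v\}\leq1$. We have shown that $y_k-y_{k+1}\geq\eta^2y_k^3/4$. By convexity, $y_{k+1}^{-2}\geq y_k^{-2}+\eta^2/2$ as long as $y_{k+1}>0$. Hence $y_k^2\leq2/(\eta^2(k+1))$, which implies \eqref{eq:nash}.
\end{proof}

\begin{lemma}\label{lem:blocks}
Let $t\geq\tb$, and let $B$ be a block with $0<\pi(B)\leq1/2$.
\begin{enumerate}
\item If $P$ is transitive and $K\in\{P^t,R_t\}$, then $\partial B\geq\pi(B)/3$.
\item If $P$ is reversible and $K=R_t$, then $\partial B\geq\pi(B)/8$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
(1) The images of $B$ partition $V$. At each step the walk leaves its current part with the same probability $p\in[1/t,1/2]$. For $y\in B$, the numbers $a_s=P^s(y,B)$ thus satisfy $a_{s+1}\leq(1-p)a_s+p(1-a_s)$, so that $a_s\leq\frac12+\frac12(1-2p)^s$. Both $(1-2p)^t$ and $\EE(1-2p)^\zeta=1/(1+2pt)$ are at most $1/3$.

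(2) Let $f=R_t\ind_B$. Since $\ind_B-f=t\Lambda f$,
\[
\partial B=\ip{\ind_B}{\ind_B-f}=\|\ind_B-f\|^2+t\ip f{\Lambda f}\, .
\]
The set $B'=\{f>1/2\}$ is a block, because $R_t\ind_B+R_t\ind_{gB}\leq1$ when $gB\cap B=\emptyset$. If $\pi(B')\leq1/2$, put $h=(f-1/2)_+$ and $A=B$. Otherwise $B'$ meets all its images and is invariant; put $h=(1/2-f)_+$ and $A=B^c$. In both cases $|h-\ind_A/2|\leq|f-\ind_B|$, and $h$ is supported on a block of measure at most $1/2$. The Green matrix of the walk killed outside that block has row sums at most $\tb$, hence spectral radius at most $t$. So $\|h\|^2\leq t\ip h{\Lambda h}\leq t\ip f{\Lambda f}$, and
\[
\tfrac12\sqrt{\pi(B)}\leq\|\ind_A/2\|\leq\|h\|+\|f-\ind_B\|\leq\sqrt{2\,\partial B}\, .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plateau}]
Let $K=R_t$ or, in the reversible case, $K=P^t$. Then $\|Kf\|^2\leq\ip f{Kf}$, by \eqref{eq:firm} or by laziness. Put $r=\hs K^2$ and $v=2/(9r)$. If $\pi(S)\leq2v$, then $K(y,S)\leq\sqrt{r\pi(S)}\leq2/3$ for all $y$. Together with Lemma~\ref{lem:blocks}, this shows that Lemma~\ref{lem:atoms} applies with $\eta=1/3$. Taking $f=nK(\cdot,x)$, which has mean $1$ and variance $r-1$, we obtain
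\[
\hs{K^k}^2-1=\var_\pi(K^{k-1}f)\leq108\,r/\sqrt k\qquad(k\geq1)\, .
\]
For $K=P^t$, this is the second claim. For the first, the resolvent identity reads $R_{Lt}=\EE R_t^\xi$, where $\xi$ is geometric on $\{1,2,\dots\}$ with mean $L$. Since $\PP(\xi=k)\leq1/L$ for all $k$, we have $\EE\xi^{-1/2}\leq L^{-1}\sum_{k\leq L}k^{-1/2}\leq2/\sqrt L$. Convexity of $\hs{\cdot}^2$ gives \eqref{eq:plateau}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tI}]
Let $t=\lceil4\tI\rceil\geq\tb$. Two stationary walks satisfy $\PP(I_t>0)\geq3/4$ and $\EE I_{2t}=4t^2/n$, so Lemma~\ref{lem:hit} gives $Q_t\lesssim t^2/n$. Entrywise, $R_t\leq t^{-1}\sum_{j\geq0}2^{-j}P^{jt}G_t$. Hence $r(t)\leq4nQ_t/t^2\lesssim1$. By \eqref{eq:plateau}, $r(Lt)\leq5/4$ for an absolute constant $L$, and \eqref{eq:rsigma} gives $\sigma\leq Lt$.

Conversely, let $s=\lceil8\sigma\rceil$, and run an arm at scale $s$ from each of two arbitrary states. With probability at least $7/8$, both arms have at most $16s$ steps. By \eqref{eq:tv}, their endpoints can be coupled with independent stationary states, with error at most $1/8$. From such states, $\PP(I_s=0)\leq1/4$ by Lemma~\ref{lem:var}. So the walks intersect by time $17s$ with probability at least $1/2$. Iterating gives $\tI\leq34s$.
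\end{proof}

\section{A self-stopping algorithm for transitive graphs}\label{sec:trans}

Let $P$ be transitive, not necessarily reversible. The algorithm receives $\delta,\eps\in(0,1/2]$ and an integer $\tau\geq\tb$. On a graph it reads the degree of $x$ and sets $\tau=2d$, so no prior information is needed. Fix $L=2^{28}$.

\begin{algo}\label{algo:trans}
Set $j=0$. For $t=\tau,2\tau,4\tau,\dots$, do the following.
\begin{enumerate}
\item[(a)] Run two walks from $x$. If their portions indexed by $[t,2t)$ are disjoint, move to the next $t$. Otherwise increase $j$ by one.
\item[(b)] Count the intersections in $O(\log(j/\eps))$ fresh pairs of arms from $x$, at each of the scales $t$ and $Lt$. By medians of means, estimate $r(t)/n$ and $r(Lt)/n$, each within a factor $\sqrt2$, with total error probability at most $\eps/(4j^2)$. If the second estimate is less than a quarter of the first, move to the next $t$.
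\item[(c)] Set $T=Lt$ and $s=\lceil32T/\delta\rceil$. Run two walks, discard from each an initial arm at scale $s$, and let $\cI$ be the number of intersections between their next $s$ positions. Let $\widehat n$ be the median of $O(\log(1/\eps))$ independent copies of $s^2/\cI$. Stop and return $(\widehat n,T)$.
\end{enumerate}
\end{algo}

The guarantee in step (b) is available because of Lemma~\ref{lem:second}(1). Step (a) serves only to keep the counter $j$ small.

\begin{theorem}\label{thm:trans}
On every transitive chain with $\tb\leq\tau$, Algorithm~\ref{algo:trans} has the following properties.
\begin{enumerate}
\item With probability at least $1-\eps$, $|\widehat n/n-1|\leq\delta$ and $T\geq\sigma$.
\item We have $\EE T\lesssim\tau+\tI$, and the running time satisfies
\[
\EE N\lesssim(\tau+\tI)\,\frac{\log(1/\eps)}\delta+\tI\log\log\frac{\tI^2}n\, .
\]
\end{enumerate}
\end{theorem}

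\begin{proof}[Proof of Theorem~\ref{thm:trans}]
(1) All the estimates made in step (b) are accurate, except with probability $\sum_j\eps/(4j^2)<\eps/2$. In that case, step (c) is reached only if $r(Lt)\geq r(t)/8$. On the other hand, \eqref{eq:plateau} gives $r(Lt)\leq1+r(t)/64$. It follows that $r(t)\leq16$, and then that $r(Lt)\leq5/4$. By \eqref{eq:rsigma}, $\sigma\leq T$.

Given this, \eqref{eq:tv} and Lemma~\ref{lem:var} show that each count in step (c) satisfies
\[
\PP\Big(\Big|\frac{n\cI}{s^2}-1\Big|>\frac\delta2\Big)\leq\frac\sigma s+\frac{64\sigma^2}{\delta^2s^2}\leq\frac18\, .
\]
By Hoeffding's inequality, the median is accurate except with probability $\eps/2$.

(2) Let $t_\star$ be the first scale in the sequence that is at least $\max\{\sigma,8\tI\}$. By Corollary~\ref{cor:tI}, either $t_\star=\tau$ or $t_\star\lesssim\tI$. At a scale $t\geq t_\star$, step (a) finds an intersection with probability at least $7/8$, by Markov's inequality. Moreover $r(t)\leq2$ and $r(Lt)\geq1$, so step (b) is passed whenever its estimates are accurate. Each such scale is therefore the last with conditional probability at least $3/4$. In particular,
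\begin{equation}\label{eq:tail}
\PP(T\geq2^iLt_\star)\leq4^{-i}\qquad(i\geq0)\, .
\end{equation}
This bounds $\EE T$ and the expected cost of step (c).

Let $J$ be the number of scales below $t_\star$ at which the counter is increased. The expected cost of steps (a) and (b) is at most a constant times
\[
\EE\sum_{i\geq0}4^{-i}\,2^it_\star\log\frac{J+i+1}\eps\lesssim t_\star\log\frac{\EE J+1}\eps\, .
\]
If $t_\star=\tau$, then $J=0$. Otherwise, apply Lemma~\ref{lem:hit} to the two walks of step (a), from time $t$ on. The probability that they intersect is at most
\[
\min\Big\{1,\ 32\,\frac{Q_{4t}-Q_t}{Q_t}\Big\}\leq64\log\frac{Q_{4t}}{Q_t}\, .
\]
These terms telescope, and $\EE J\leq128\log Q_{2t_\star}$. Finally, $Q_{2t_\star}\lesssim\tI^2/n$ by \eqref{eq:Q} and Corollary~\ref{cor:tI}.
\end{proof}

\begin{remark}
By \eqref{eq:tv}, when $T\geq\sigma$, one more arm at scale $\lceil T/\eps\rceil$ ends within total variation distance $\eps$ of the uniform law. So the algorithm also produces nearly uniform samples. It applies to any lazy walk on a finite group for which the steps of probability at least $1/\tau$ generate the group. Indeed, blocks are then cosets of subgroups, and $\tb\leq\tau$.
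\end{remark}

Once $n$ is known approximately, the mixing time can be located by the method of \cite[Section 8]{BOP}. The bound $T$ tells us how many walks to use.

\begin{corollary}\label{cor:mix}
On transitive reversible chains with $\tb\leq\tau$, there is a self-stopping algorithm which, with probability at least $1-\eps$, returns $s$ such that $s\leq\tunif\leq8s$. Its expected running time is $O_\eps\big((\tau+\tI)(\log\log(\tau+\tI))^2\big)$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
Let $z(s)=nP^s(x,x)=\sum_j\lambda_j^s$. Since $P^s-\Pi$ is positive semidefinite, $\tunif$ is the first $s$ with $z(s)\leq5/4$. Moreover $z(s)\leq1+\sigma^2/s^2$ and $z(2s)-1\leq(z(s)-1)^2$.

Run Algorithm~\ref{algo:trans} with $\delta=1/100$ and error probability $\eps/2$, and suppose that it succeeds. For $s\leq2T$, apply Lemma~\ref{lem:second}(2) at scale $s$. The number $\bar z=n|g|^2/s^2$ is the average of $z(i+j)$ over $i,j\in[s,2s)$, so $z(4s)\leq\bar z\leq z(2s)$. By \eqref{eq:Q}, $\sqrt{Q_s}/|g|\leq1+2T/s$. Thus $O(T/s)$ walks, of total length $O(T)$, estimate $\bar z$ within a factor $1.05$ with probability at least $3/4$.

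Call $s$ \emph{late} if the estimate is at most $1.4$, and assume that the estimate is accurate. If $s$ is late, then $z(4s)\leq3/2$, so $\tunif\leq8s$. If not, then $z(2s)>5/4$, so $\tunif>2s$. The power of two in $[T,2T)$ is late. Binary search over powers of two finds a late $s$ such that $s=1$ or $s/2$ is not late, and this $s$ is as required. The search makes $O(\log\log T)$ queries. We repeat each of them $O_\eps(\log\log T)$ times and take medians, so that all are accurate except with probability $\eps/2$. The time bound follows from \eqref{eq:tail}.
\end{proof}

\section{A self-stopping algorithm for general graphs}\label{sec:general}

Let $P$ be reversible. Without transitivity, the mean of an intersection count may be dominated by events that are too rare to be observed. We therefore work with quantiles. What makes this possible is that the past and the future of a stationary trajectory are two independent walks from the same vertex.

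Fix $\delta,\eps\in(0,1/2]$. Put $\gamma=\delta/32$ and $\kappa=\gamma/4096$, and let $k$ be the least integer with $656/\sqrt{k+1}\leq\kappa/128$. An \emph{experiment} at scale $t$ consists of $2k+3$ consecutive arms, each starting where the previous one ends. Let $U$ be the weighted number of intersections between the first and second arms, and $U'$ that between the first and last arms. We say that $(t,\theta)$, with $\theta>0$, is a \emph{certificate} if
\begin{equation}\label{eq:cert}
\PP_\pi(U>\theta)\leq\gamma\qquad\text{and}\qquad\PP_\pi(U'\geq\kappa\theta)\geq\frac12\, .
\end{equation}
Informally, distant pieces of the trajectory intersect about as much as adjacent ones. Given $(t,\theta)$, we write
\[
\rho=\frac{(t+1)^2}{W\theta}\, ,\qquad H(\omega,\omega')=\min\Big\{1,\frac{\cI(\omega,\omega')}{4\theta}\Big\}\, .
\]

The algorithm receives an integer $\tau\geq\tb$ and never restarts the walk. It uses a large integer $C$, which depends only on $\delta$.

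\begin{algo}\label{algo:general}
For $j=1,2,\dots$, let $t=2^jC\tau$ and $M=\lceil C\log(2j/\eps)\rceil$, and do the following. Each experiment is preceded by a wait of $t$ steps.
\begin{enumerate}
\item[(a)] Perform $M$ experiments. Let $\theta$ be the least number exceeded by at most $\gamma M/2$ of the values of $U$.
\item[(b)] Perform $M$ more experiments. If fewer than $5M/8$ of them have $U'\geq\kappa\theta$, move to the next $j$.
\item[(c)] Set $T=Ct$. Record $2M$ arms at scale $t$, each preceded by a wait of $T$ steps. Group them in $M$ consecutive pairs, and let $\bar H$ be the average of $H$ over these pairs. Stop and return $T$ and $\widehat W=(t+1)^2/(4\theta\bar H)$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:general}
On every reversible chain with $\tb\leq\tau$, and from every starting state, Algorithm~\ref{algo:general} has the following properties.
\begin{enumerate}
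\item With probability at least $1-\eps$, $|\widehat W/W-1|\leq\delta$ and $T\geq\tmix$.
\item We have $\EE T\lesssim_\delta\tau+\sigma$ and $\EE N\lesssim_\delta(\tau+\sigma)\log(1/\eps)+\sigma\log\log\sigma$.
\end{enumerate}
\end{theorem}

We need two facts: certificates can be trusted, and they exist at scale $\sigma$.

\begin{proposition}\label{prop:sound}
There is $C_0=C_0(\delta)$ with the following property. If $t\geq C_0\tb$ and $(t,\theta)$ is a certificate, then $\rho\geq\kappa/8$ and $\tmix\leq C_0t$. Moreover, two independent stationary arms $\omega,\omega'$ at scale $t$ satisfy
\begin{equation}\label{eq:EH}
(1-4\gamma)\frac\rho4\leq\EE H(\omega,\omega')\leq\frac\rho4\, .
\end{equation}
\end{proposition}

\begin{lemma}\label{lem:complete}
Let $t\geq2^{10}\sigma$ and $\theta_1=8(t+1)^2/(\gamma W)$. Then $\PP_\pi(U>\theta_1)\leq\gamma/4$ and $\PP_\pi(U'\geq\kappa\theta_1)\geq3/4$.
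\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:sound}]
All arms are at scale $t$, and $\partial$ refers to the kernel $R=R_t$.

\emph{Step 1: the view from an intersection.} Under a new law $\PP^*$, draw $y\sim\pi$ and four independent arms $\alpha_1,\dots,\alpha_4$ from $y$. Let $\omega$ be the reversal of $\alpha_1$ followed by $\alpha_2$, and let $\omega'$ be the reversal of $\alpha_3$ followed by $\alpha_4$. For every $F\geq0$,
\[
\EE\big[\cI(\omega,\omega')F(\omega,\omega')\big]=\frac{(t+1)^2}W\,\EE^*F(\omega,\omega')\, .
\]
To see this, expand $\cI$ and cut both paths at the intersection. Then use reversibility, the identity $\PP(\zeta=a+c)=(t+1)\PP(\zeta=a)\PP(\zeta=c)$, and $\pi(y)^2/w(y)=\pi(y)/W$.

Let $\cG$ be the event that $\cI(\alpha_a,\alpha_c)\leq\theta$ for all $a\in\{1,2\}$ and $c\in\{3,4\}$. Each of these four counts has the law of $U$ under $\PP_\pi$, so $\PP^*(\cG)\geq1-4\gamma$. On $\cG$ we have $\cI(\omega,\omega')\leq4\theta$. Hence
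\begin{equation}\label{eq:palm}
\EE\big[H(\omega,\omega')F\big]\geq\frac\rho4\,\EE^*[F\,\ind_{\cG}]\, .
\end{equation}
Taking $F=1$, and using $H\leq\cI/(4\theta)$, gives \eqref{eq:EH}.

\emph{Step 2: small sets expand.} Suppose that $S\neq\emptyset$ and $\partial S\leq\pi(S)/32$, and let $\pi_S=\pi(\cdot\mid S)$. Since $\pi_SR\leq\pi_S$ on $S$, we have $\|\pi_SR-\pi_S\|_{\mathrm{TV}}=\partial S/\pi(S)\leq1/32$. Let $\psi(y)$ be the probability that two independent arms from $y$ have $\cI>\theta$. This function is invariant and $\pi(\psi)\leq1/32$. By Lemma~\ref{lem:tb}(1), $R\psi\leq2/32$ if $C_0$ is large. Thus $\pi_S(\psi)\leq3/32$.

Apply \eqref{eq:palm} to the event that both $\omega$ and $\omega'$ start in $S$. Under $\PP^*$, this means that $\alpha_1$ and $\alpha_3$ end in $S$. Restricting to $y\in S$, we get
\[
\pi(S)^2\geq\frac\rho4\,\pi(S)\Big(1-\frac2{32}-4\cdot\frac3{32}\Big)\, ,
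\]
so $\pi(S)\geq\rho/8$. Together with Lemma~\ref{lem:blocks}(2), this shows that Lemma~\ref{lem:atoms} applies to $R$, with $\eta=1/32$ and $v=\rho/20$.

\emph{Step 3: distant intersections force $\rho$ to be large.} Continue the walk from the end of $\omega'$ for $2k$ arms, and then for one more arm $\beta$. We estimate
\[
D=\EE\big[H(\omega,\omega')H(\omega,\beta)\big]
\]
in two ways. Under $\PP^*$, the count $\cI(\omega,\beta)$ is at least $\cI(\alpha_1,\beta)$, which has the law of $U'$ under $\PP_\pi$. By \eqref{eq:palm} and \eqref{eq:cert},
\[
D\geq\frac\rho4\cdot\frac\kappa4\Big(\frac12-4\gamma\Big)\geq\frac{3\kappa\rho}{128}\, .
\]
For the upper bound, fix $\omega$, and let $h(z)$ be the mean of $H(\omega,\alpha)$ over an arm $\alpha$ from $z$. Then $0\leq h\leq1$. If $\omega$ has $\zeta$ steps, the bound $H\leq\cI/(4\theta)$ gives $\pi(h)\leq\frac\rho4\cdot\frac{\zeta+1}{t+1}$. Thus $\EE\pi(h)\leq\rho/4$ and $\EE[\pi(h)^2]\leq\rho^2/8$. Reversing $\omega'$ and applying \eqref{eq:nash},
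\begin{align*}
D=\EE\ip h{R^{2k}h}&=\EE\big[\pi(h)^2+\var_\pi(R^kh)\big]\\
&\leq\frac{\rho^2}8+\frac{64}{\sqrt{k+1}}\,\EE\Big[\pi(h)+\frac{80\,\pi(h)^2}\rho\Big]
\leq\frac{\rho^2}8+\frac{656\,\rho}{\sqrt{k+1}}\, .
\end{align*}
By the choice of $k$, the two bounds give $\rho\geq\kappa/8$.

\emph{Step 4: mixing.} By \eqref{eq:iso}, we now have $\partial S\gtrsim\kappa\pi(S)$ whenever $\pi(S)\leq1/2$. By Cheeger's inequality, the spectral gap of $R$ is at least of order $\kappa^2$. Hence $1-\lambda_2\gtrsim\kappa^2/t$.

Put $p=\kappa/160$. The probability that an arm from $y$ meets an independent stationary arm is an invariant function of $y$. By \eqref{eq:EH}, its mean is at least $4p$. By Lemma~\ref{lem:tb}(1), its mean under $P^t(z,\cdot)$ is at least $3p$ for every $z$, if $C_0$ is large. Let $s$ be a large multiple of $t$, the multiple depending only on $\delta$. Truncating the arms, we see that a walk $X$ from any state intersects an independent stationary walk $Y$ by time $s$ with probability at least $2p$.

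Let $\pi(A)\geq1/2$, and let $B=\{y:\PP_y(T_A>2s)>1/2\}$. If $Y$ visits $B$ by time $s$, then it avoids $A$ during $[s,2s]$ with conditional probability at least $1/2$. The chain killed on $A$ has norm at most $1-\pi(A)(1-\lambda_2)$, by the Poincar\'e inequality. So, for a large enough multiple $s$,
\[
\PP_\pi(T_B\leq s)\leq2\PP_\pi(T_A>s)\leq2e^{-s(1-\lambda_2)/2}\leq p\, .
\]
It follows that $X$ visits $B^c$ by time $s$ with probability at least $p$. It therefore visits $A$ by time $3s$ with probability at least $p/2$. This holds from every state, so $\max_z\EE_zT_A\leq6s/p$. By \eqref{eq:hit}, $\tmix\lesssim_\delta t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Let $\mu=(t+1)^2/W$, so that $\kappa\theta_1=\mu/512$. By reversibility, $\EE_\pi U=\mu\,r(t)\leq2\mu$, and the first claim is Markov's inequality. By \eqref{eq:tv}, the first and last arms can be coupled with independent stationary arms, with error at most $\sigma/(2t)$. With probability at least $7/8$, both of the latter have at least $(t+1)/16$ positions. Given such lengths, Lemma~\ref{lem:var} shows that their count has mean at least $\mu/256$, and falls below half of its mean with probability at most $2^{14}\sigma^2/t^2\leq1/64$. The three errors sum to less than $1/4$.
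\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The law of $(U,U')$ depends on the initial state only through its orbit. By Lemma~\ref{lem:tb}(1), if $C$ is large, its law in each experiment, given everything before the preceding wait, is within total variation distance $\gamma/8$ of its stationary law.

Let $\theta_0$ be the least number with $\PP_\pi(U>\theta_0)\leq\gamma$, so that $\PP_\pi(U\geq\theta_0)\geq\gamma$. Each experiment has $U\geq\theta_0$ with conditional probability at least $7\gamma/8$. If $t\geq2^{10}\sigma$, it has $U>\theta_1$ with conditional probability at most $3\gamma/8$. By the Azuma--Hoeffding inequality, the following all hold at stage $j$, except with conditional probability $\eps/(4j^2)$:
\begin{itemize}
\item $\theta\geq\theta_0$;
\item $\theta\leq\theta_1$, provided that $t\geq2^{10}\sigma$;
\item the frequency observed in step (b) is within $1/8$ of $\PP_\pi(U'\geq\kappa\theta)$.
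\end{itemize}

(1) Except with probability $\eps/2$, step (c) is therefore reached only with a certificate. Proposition~\ref{prop:sound} then gives $\tmix\leq C_0t\leq T$. If $C/C_0$ is large, the conditional mean of $H$ for each recorded pair is within $\gamma\kappa/64$ of $\EE H(\omega,\omega')$. By Azuma--Hoeffding again, except with probability $\eps/2$,
\[
|\bar H-\EE H(\omega,\omega')|\leq\gamma\kappa/32\leq\gamma\rho/4\, .
\]
By \eqref{eq:EH}, $W/\widehat W=4\bar H/\rho$ then lies in $[1-5\gamma,1+\gamma]$, which implies $|\widehat W/W-1|\leq\delta$.

(2) By Lemma~\ref{lem:complete} and the list above, each stage with $t\geq2^{10}\sigma$ is the last with conditional probability at least $7/8$. Let $j_\star$ be the first such stage and $t_\star$ its scale. Stage $j$ has expected cost $O_\delta(t\log(2j/\eps))$. Summing gives $\EE T\lesssim_\delta t_\star$ and $\EE N\lesssim_\delta t_\star\log(2j_\star/\eps)$. Either $j_\star=1$ and $t_\star\lesssim_\delta\tau$, or $t_\star\lesssim\sigma$ and $j_\star\lesssim\log(2\sigma)$.
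\end{proof}

\begin{remark}
On a graph of minimum degree $d$, \cite[Proposition 1]{BOP} bounds the mean weighted count for two walks with $t$ positions, started at the same vertex, by $t^2/(2m)+16\trel^{3/2}/d$. The average of this mean over $\pi$ is $(t^2+\hs{Z(I-P^t)}^2)/(2m)$. Letting $t\to\infty$ gives $\sigma\lesssim\trel^{3/4}\sqrt{m/d}$. The proof of \cite[Proposition 2]{BOP} shows that $\sum_{i,j<t}\operatorname{tr}P^{i+j}-t^2\lesssim n\trel^{5/3}$, which likewise gives $\sigma\lesssim\trel^{5/6}\sqrt n$.
\end{remark}

\section{Lower bounds for self-stopping algorithms}\label{sec:lower}

Say that an algorithm is \emph{correct} on a class of chains if, on each of them, it stops with $|\widehat W/W-1|\leq1/2$ with probability at least $3/4$. Restarts are allowed.

\begin{proposition}\label{prop:lower}\leavevmode
\begin{enumerate}
\item Let $\tau\geq16$. An algorithm that is correct on all transitive chains with $\tb\leq\tau$ has $\EE N\gtrsim\tau$ on every one of them. The same holds with ``reversible'' in place of ``transitive''.
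\item An algorithm that is correct on all vertex-transitive graphs has $\EE N\gtrsim d$ on the complete graph of degree $d\geq4$, where $\tI\asymp\sqrt d$. It also has $\EE N\gtrsim\tI\asymp a^2$ on the torus $\Z_a\times\Z_b^4$, whenever $3\leq b\leq a^{3/4}$.
\end{enumerate}
\end{proposition}

The tori in (2) have bounded degree and realize, up to constants, all pairs $(n,\tI)$ with $\sqrt n\leq\tI\leq n^2$. For the iterated logarithm, let $p$ be the law on $\Z$ with $p(0)=1/2$ and $p(i)$ proportional to $|i|^{-7/4}$ for $i\neq0$. Let $P_n$ be the walk on $\Z_n$ whose steps have law $p$ modulo $n$.

\begin{proposition}\label{prop:lil}
The chains $P_n$ are transitive and reversible, with $\tb\lesssim1$ and $\tI\asymp n^{3/4}$. There is $c>0$ such that every algorithm which is correct on all of them satisfies
\[
\EE N\geq c\,\tI\log j\qquad\text{on }P_{4^j}\, ,
\]
for all but at most $3\sqrt J$ of the indices $1\leq j\leq J$, for every $J$.
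\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Suppose that two chains in the class have total weights $W$ and $4W$, and that the two runs can be coupled so that their profiles agree for $s$ steps with probability at least $3/4$. With probability at least $1/4$, the profiles agree for $s$ steps and both answers are accurate. The answers are then different, so $N>s$. Hence $\EE N\geq s/4$.

(1) Given $P$, define a chain on $V\times\Z_4$ with weights $w(y,i)=w(y)$. With probability $2/\tau$ it jumps to a state drawn proportionally to the weights, and with probability $2/\tau$ it stays put. Otherwise it applies $P$ to the first coordinate. This chain is lazy, and is transitive or reversible if $P$ is. It leaves any set of measure at most $1/2$ with probability at least $1/\tau$ per step, so it is in the class. Take $s=\lfloor\tau/16\rfloor$.

(2) Compare the complete graph on $\Z_{d+1}$ with the Cayley graph of $\Z_{d+1}\times\Z_4$ generated by $\pm(1,1)$ and the elements $(i,0)$ with $i\notin\{0,\pm1\}$. The latter is connected and has degree $d$. The profiles agree until a step $\pm(1,1)$ is used, so we may take $s=\lfloor d/4\rfloor$.

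Next, compare $\Z_a\times\Z_b^4$ with $\Z_{4a}\times\Z_b^4$, using the same increments. Let $\Delta_i\in\Z$ be the displacement in the first coordinate since the last restart, after $i$ steps in total. The profiles agree while $|\Delta_i|<a/2$. Since $\Delta_i^2-i$ is a supermartingale, optional stopping gives $\PP(\max_{i\leq s}|\Delta_i|\geq a/2)\leq4s/a^2$. So we may take $s=\lfloor a^2/16\rfloor$.

The eigenvalues of $\Lambda$ on $\Z_a\times\Z_b^4$ have order $(i/a)^2+|u|^2/b^2$, where $|i|\leq a/2$ and $u\in\Z^4$ has $|u|_\infty\leq b/2$. Those with $u=0$ contribute order $a^4$ to $\sigma^2$. The others contribute at most a constant times $\sum_{u\neq0}a(b/|u|)^3\lesssim ab^4\leq a^4$. By Corollary~\ref{cor:tI}, $\tI\asymp a^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lil}]
A nonempty proper block is a coset of a proper subgroup, which the walk leaves at every step equal to $1$. So $\tb\leq1/p(1)$. For $0<|l|\leq n/2$, we have $\sum_ip(i)(1-\cos(2\pi il/n))\asymp(|l|/n)^{3/4}$. Hence $\tI\asymp\sigma\asymp n^{3/4}$.

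The idea is that the walk on $\Z$ can imitate each $P_n$, at a bounded entropy cost per intersection time. Identify $\Z_n$ with $\{0,\dots,n-1\}$. Let $\PP_n$ and $\PP_\infty$ describe the algorithm run on $P_n$ and on the walk on $\Z$ with step law $p$. In both cases, take the starting point uniform in $\{0,\dots,n-1\}$; this does not affect the law of the profile. Under $\PP_n$, the position before each step is uniform, and independent of the profile and of the private randomness. By the chain rule, the relative entropy of the stopped run under $\PP_n$ with respect to $\PP_\infty$ is $D_n\,\EE_nN$, where
\[
D_n=\frac1n\sum_{y,z=0}^{n-1}P_n(y,z)\log\frac{P_n(y,z)}{p(z-y)}\, .
\]

If $y$ and $z$ are at cyclic distance $i$, then $P_n(y,z)=p(i)+O(n^{-7/4})\lesssim p(i)$. When $|y-z|\leq n/2$, the summand is therefore $O(n^{-7/4})$, because $\log u\leq u-1$. For $1\leq i<n/2$, there are $2i$ pairs with $|y-z|=n-i$, and each contributes $O(i^{-7/4}\log(n/i))$. Thus
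\[
D_n\lesssim n^{-3/4}+\frac1n\sum_{i=1}^{n}i^{-3/4}\log\frac ni\lesssim n^{-3/4}\, .
\]

Let $A_n$ be the event that the algorithm stops with an answer in $[n/2,3n/2]$. Then $\PP_n(A_n)\geq3/4$, and the data processing inequality gives
\[
D_n\,\EE_nN\geq\frac34\log\frac1{\PP_\infty(A_n)}-\log2\, .
\]
So $\PP_\infty(A_n)\geq\frac13\exp(-C\,\EE_nN/\tI)$ for an absolute constant $C$. Put $c=1/(2C)$. If $n=4^j$ and $\EE_nN<c\,\tI\log j$, then $\PP_\infty(A_n)\geq1/(3\sqrt j)$. The events $A_{4^j}$ are disjoint, so this happens for at most $3\sqrt J$ indices $j\leq J$.
\end{proof}

\end{document}
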